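# A Sharp Online-to-Batch Conversion for AUROC on Imbalanced Streaming Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Learners for imbalanced streams are often evaluated and selected by their online AUROC, the area under the ROC curve of the scores issued during training. This measure compares a positive scored by one classifier with a negative scored by another, so it need not be the AUROC of any classifier that was learned. We determine what it certifies about them. If every iterate has test AUROC at most $1-b$, then, up to sampling error, the online AUROC is at most $1-b/(2+\ln(1/b))$. The bound is sharp for every $b$, even for online gradient descent on a cost-sensitive hinge loss with i.i.d. data. In particular, classifiers no better than random guessing can show an online AUROC of $0.814$. We also give the optimal certificate for each pair of score histograms, and the exact limits on the pooled AUROC of finitely many classifiers. Finally, averaging two randomly chosen iterates replaces the logarithmic loss by a factor of 2.

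## Introduction

When positives are rare, a classifier is commonly judged by the area under its ROC curve (AUROC). On a stream, this area is computed from the scores that the examples received on arrival. The online multiple cost-sensitive learning (OMCSL) framework of Yan et al. (2017) relies on this practice. It trains $K$ learners with different costs, records the scores of each in two hash tables, and favors the learners with the best online performance. Online performance thus takes the place of a validation set.

For accuracy this substitution is justified, since online accuracy estimates the mean test accuracy of the iterates. The online F-measure estimates a ratio of sums, which lies between the smallest and the largest F-measure of the iterates. Neither argument applies to AUROC, because the two members of a pair are scored in different rounds. This raises a question: **if the online AUROC is high, must any of the learned classifiers rank well?**

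We answer it exactly. Call $1-\mathrm{AUROC}$ the ranking error, and suppose that its online value is $R\le 1/2$. Up to sampling error, the best iterate has test ranking error at most the solution $b$ of

$$R=\frac{b}{2+\ln(1/b)},$$

and no smaller bound holds. For small $R$, this solution is asymptotic to $R\ln(1/R)$. The online error can therefore understate the error of every iterate by an unbounded factor, without overfitting or any change in the data distribution. The proof passes through cost-sensitive classification: pooling cannot reduce the optimal cost-sensitive error, and a suitable mixture of costs detects every poor ranker.

After reviewing related work, we connect online AUROC to cost curves. We then derive the certificate, show that it is optimal, and discuss which classifier to output. Proofs are in the appendices.

## Related Work

Online performance certifies test performance for losses that decompose over examples (Blum, Kalai, and Langford 1999; Cesa-Bianchi, Conconi, and Gentile 2004). Wang et al. (2012) and Kar et al. (2013) extend this to pairwise losses. Their online loss rescores stored examples with the current hypothesis, so a single classifier scores both members of a pair. Their results do not cover the measure of Yan et al. (2017) or the prequential AUC of Brzezinski and Stefanowski (2017), in which old scores are never revised.

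The difference between pooled and averaged AUROC is familiar from cross-validation, where mainly the pessimism of pooling has been reported (Parker, Günter, and Bedo 2007; Forman and Scholz 2010). Kallus and Zhou (2019) decompose a pooled AUROC into within-group and cross-group terms. Movahhedrad, Hasani Balyani, and Mousavi Davoudi (2026) transfer AUROC comparisons between mixtures of groups using information about the score marginals. We optimize over the cross-group terms with no such information. For a fixed scorer, Cormode and Markov (2023) and Xu and Tan (2026) bound the AUROC from histograms. Their uncertainty comes from ties within bins, whereas ours persists without ties.

Closest in mathematical content are the bounds on $\Pr(X\le Y)$ for dependent variables with given marginals (Makarov 1982), which underlie the study of Hand's paradox (Hand 1992; Fay et al. 2018). In our setting they govern the mean error of the iterates and correspond to the case $b=1$ of our certificate. We know of no earlier sharp bound for the best iterate. Our extremal examples resemble the staggered distributions used for nontransitive dice (Usiskin 1964).

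We borrow three tools. The first is the duality between ROC hulls and cost curves (Provost and Fawcett 2001; Drummond and Holte 2006). The second is a quadratic formula for the area under a concave ROC curve, found in Fourier form in Barrett, Abbey, and Clarkson (1998). The third is the weight measure of an interval from the theory of magnitude (Willerton 2014).

## Online AUROC and Cost Curves

The examples $(\mathbf x_t,y_t)$, $t=1,\dots,T$, are i.i.d., with $y_t\in\{1,-1\}$ and $\pi=\Pr(y=1)\in(0,1/2]$. A learner chooses a real-valued classifier $f_t$, its $t$-th iterate, before seeing example $t$. Let $\ell(x,x')=\mathbb I(x<x')+\frac12\mathbb I(x=x')$. The test ranking error of $f$ is

$$R(f)=\mathbb E\,\ell\big(f(\mathbf x^+),f(\mathbf x^-)\big),$$

where $\mathbf x^+$ and $\mathbf x^-$ are independent examples from the two classes.

A *score pair* $S=(P,Q)$ consists of two finitely supported distributions on $\mathbb R$, one for positives and one for negatives. Its error is $R(S)=\mathbb E\,\ell(X,Y)$ for independent $X\sim P$ and $Y\sim Q$. At a threshold $\theta$, its false negative and false positive rates are $u(\theta)=\Pr(X\le\theta)$ and $v(\theta)=\Pr(Y>\theta)$. The *pool* of $S_1,\dots,S_T$ is $\bar S=(\frac1T\sum_tP_t,\frac1T\sum_tQ_t)$.

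**Table 1: Notations.**

| Notation | Meaning |
|---|---|
| $S_t$ | score pair of the bin index of $f_t$ |
| $\bar S$ | pool of $S_1,\dots,S_T$ |
| $\hat S$, $\hat R$ | normalized hash tables and their ranking error |
| $\alpha(b)$ | fraction of rounds with $R(f_t)\ge b$ |
| $\psi(b)$ | $b/(2+\ln(1/b))$ |

As in OMCSL, each score is passed through the sigmoid and assigned to one of $m$ equal bins. Two tables count the positives and the negatives in each bin. Normalizing them gives a score pair $\hat S$ on $\{1,\dots,m\}$, and the online AUROC is $1-\hat R$ with $\hat R=R(\hat S)$. Let $S_t$ be the score pair of the bin index of $f_t(\mathbf x)$ on a fresh example. A standard martingale argument shows that the tables estimate the pool.

**Proposition 1** *Run $K$ learners on the stream, and suppose that*

$$\epsilon=\sqrt{12\ln(4mK/\delta)/(\pi T)}<1 .$$

*With probability at least $1-\delta$, for every learner, the rates $u,v$ of $\hat S$ are within $\epsilon$ of those of $\bar S$ at all thresholds, and $|\hat R-R(\bar S)|\le2\epsilon$.*

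**Remark:** Some limit on resolution is necessary. With exact scores, a learner can output the midpoint of the gap between the past negative and past positive scores. It then has online AUROC 1 while using only constant classifiers. This is the bisection attack of Ben-Eliezer and Yogev (2020).

It remains to relate the pool to its members. Joining the consecutive points $(u(\theta),v(\theta))$ gives a curve from $(0,1)$ to $(1,0)$, with area $R(S)$ below it. Let the edges of its lower convex hull be $(p_i,-q_i)$, in order of increasing $p_i/q_i\in[0,\infty]$. Edge $i$ corresponds to a *block* of consecutive scores with positive mass $p_i$ and negative mass $q_i$. Since the curve lies on or above its hull, the blocks have the following property.

**(B)** Within a block with $p_iq_i>0$, the score of a positive is stochastically no larger than that of a negative.

The *cost curve* of $S$ is its least cost-sensitive error under the cost vector $(e^{-z},e^z)$:

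$$C_S(z)=\min_\theta\,\{e^{-z}u(\theta)+e^zv(\theta)\}.$$

For finite measures on $\mathbb R$, write $\langle\mu,\nu\rangle=\iint e^{-|z-z'|}d\mu(z)\,d\nu(z')$. Define

$$\nu_S=\sum_{i:\,p_iq_i>0}\sqrt{p_iq_i}\;\delta_{z_i},\qquad z_i=\tfrac12\ln\frac{p_i}{q_i},\qquad H(S)=\langle\nu_S,\nu_S\rangle ,$$

where $\delta_z$ is the unit mass at $z$.

**Proposition 2** *The form $\langle\cdot,\cdot\rangle$ is positive semidefinite, and*

$$C_S(z)=\langle\delta_z,\nu_S\rangle,\qquad H(S)=\sum_{i,j}\min(p_iq_j,\,p_jq_i)\le 2R(S).$$

*If the exact or the binned scores of $f$ have score pair $S$, then $R(f)\le H(S)$.*

## A Certificate for the Iterates

For $b\in(0,1]$, consider the statistic

$$G_b(S)=\sum_i\min\big\{\sqrt{b\,p_iq_i},\;p_i,\;q_i\big\},\tag{1}$$

where the sum runs over the hull edges. It can be computed from the tables in $O(m)$ time. It is an integral of the cost curve, with the costs spread uniformly on a logarithmic scale and extra weight on the two extreme costs.

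**Proposition 3** *For every $b\in(0,1]$:*

1. *If $H(S)\ge b$, then $G_b(S)\ge b$.*
2. *Every pool satisfies $G_b(\bar S)\ge\frac1T\sum_tG_b(S_t)$.*
3. *$\psi(b)\,(G_b(S)/b)^2\le R(S)$.*

A poor ranker thus has a large $G_b$, pooling preserves this, and a large $G_b$ forces a large ranking error. Combining these facts gives the main guarantee.

**Theorem 1** *On the event of Proposition 1, every learner satisfies, for all $b\in(0,1]$,*

$$\alpha(b)\le\frac{G_b(\hat S)+2\epsilon}{b}\qquad\text{and}\qquad\alpha(b)^2\,\frac{b}{2+\ln(1/b)}\le\hat R+2\epsilon.\tag{2}$$

*In particular, if $\hat R+2\epsilon\le1/2$, then $\min_tR(f_t)\le\psi^{-1}(\hat R+2\epsilon)$.*

**Remark:** The theorem makes no assumption on the update rule or the hypothesis class. Imbalance enters only through the expected number $\pi T$ of positives. Since the bounds hold for all $K$ learners at once, they hold for the one that OMCSL selects.

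### Optimality of the Certificate

Apart from the sampling term, the first bound in (2) is optimal for every pair of tables.

**Proposition 4** *Let $S$ be any score pair on $\{1,\dots,m\}$ and let $b\in(0,1]$. For every $T$, there are a data distribution and linear classifiers $f_1,\dots,f_T$ with $\bar S=S$ and*

$$\alpha(b)\ge\min\{1,\;G_b(S)/b-m^2/T\}.$$

Next we fix the individual errors and find the extreme errors of the pool. For $\mathbf b\in[0,1]^T$, let

$$E(\mathbf b)=\frac1{T^2}\min\Big\{\sum_{s\le t}\sqrt{b_sb_t}\;e^{-|z_s-z_t|}\;:\;|z_t|\le\tfrac12\ln(1/b_t)\text{ for all }t\Big\},$$

where indices with $b_t=0$ are omitted.

**Proposition 5** *Among all score pairs with $R(S_t)=b_t$ for $t=1,\dots,T$, the minimum of $R(\bar S)$ is $E(\mathbf b)$ and the maximum is $1-E(\mathbf 1-\mathbf b)$. If all $b_t$ equal $b>0$, then $E(\mathbf b)\ge\psi(b)+b/(2T)$, and $E(\mathbf b)\to\psi(b)$ as $T\to\infty$.*

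**Remark:** Taking a fraction $\alpha$ of the $b_t$ equal to $b$ and the rest zero gives $E(\mathbf b)\to\alpha^2\psi(b)$. The second bound in (2) is therefore sharp in both $\alpha$ and $b$. Proposition 5 also applies to the empirical scores in cross-validation with equal stratified folds.

**Remark:** Calibration does not remove the logarithm. If all iterates have concave ROC curves, $\psi(b)$ improves to $\psi(2b)$ in (2) for $b\le1/2$. This is sharp for perfectly calibrated classifiers (Appendix C).

Finally, the extremal behavior occurs for the learner used in OMCSL. Online gradient descent on the hinge loss with class costs $c_+,c_-\in(0,1)$ uses $f_t(\mathbf x)=\mathbf w_t^\top\mathbf x$, where $\mathbf w_1=0$ and

$$\mathbf w_{t+1}=\mathbf w_t+\eta\,c_{y_t}\,y_t\mathbf x_t\,\mathbb I(y_t\mathbf w_t^\top\mathbf x_t<1).\tag{3}$$

**Theorem 2** *Fix $b\in(0,1]$, $\gamma\in(0,1)$, the positive rate $\pi$ and the costs. There are a finitely supported data distribution with positive rate $\pi$ and an integer $m_0$ with the following property. Run (3) with $\eta=1/T$ and any fixed $m\ge m_0$. With probability tending to 1 as $T\to\infty$,*

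$$R(f_t)\ge b-\gamma\ \text{ for all }t\ge\gamma T,\qquad\text{and}\qquad\hat R\le\psi(b)+\gamma.$$

**Remark:** Multiplying the features by $(\eta T)^{-1/2}$ gives the same scores for any other constant step size $\eta$. The example concerns a learner that keeps moving during the run. If the pairs $S_t$ converge, their pool has the same limit.

## Choosing the Output Classifier

Theorem 1 shows that a good iterate exists but does not identify it. The next proposition compares ways of producing a classifier without validation data.

**Proposition 6** *Let $f_1,\dots,f_T$ be classifiers with finitely many values, and let $\bar R$ be the error of the pool of their exact scores. Let $s,t$ be independent and uniform on $\{1,\dots,T\}$.*

1. *$\mathbb E\,R(f_s)\le\sqrt{2\bar R}$, and this is asymptotically attained for every $\bar R\le1/2$.*
2. *$\mathbb E\,R\big((f_s+f_t)/2\big)\le2\bar R$.*
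3. *No rule that preserves the strict comparisons on which all $f_t$ agree can guarantee a factor below $2T/(T+1)$.*
4. *The average of all $T$ classifiers can have error 1 while $\bar R\le2/T$.*

**Remark:** Part 1 is the coupling bound associated with Hand's paradox and is included for comparison. Applied to the bin indices, part 2 gives expected test error at most $2\hat R+4\epsilon$. Averaging the raw scores keeps a linear model linear and gives at most $4\hat R+8\epsilon$.

**Algorithm 1** Online-to-Batch Conversion for AUROC

1. Draw $s,s'$ independently and uniformly from $\{1,\dots,T\}$.
2. Run the learner, maintaining the two tables and storing $f_s$ and $f_{s'}$.
3. Compute the hull of $\hat S$, and find by bisection the largest $\hat B\in(0,1]$ with $G_{\hat B}(\hat S)+2\epsilon\ge\hat B$.
4. Report $\min_tR(f_t)\le\hat B$, and output the average of the bin indices of $f_s$ and $f_{s'}$.

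## Numerical Examples

Table 2 evaluates the guarantees with $\epsilon=0$. Two random iterates have a better guarantee than the best single iterate in every row.

**Table 2: Test AUROC guaranteed by a given online AUROC.**

| Online AUROC | One random iterate | Best iterate | Average of two random iterates |
|---|---|---|---|
| 0.800 | 0.368 | 0.472 | 0.600 |
| 0.900 | 0.553 | 0.685 | 0.800 |
| 0.990 | 0.859 | 0.950 | 0.980 |
| 0.999 | 0.955 | 0.993 | 0.998 |

If every classifier has AUROC exactly $1/2$, Proposition 5 gives a largest pooled AUROC of $11/16$ for two classifiers. The limit for many classifiers is $1-1/(4+2\ln2)\approx0.8143$.

The tables can certify more than their AUROC alone does. Two bins with masses $(p,q)=(0.1,0.9)$ and $(0.9,0.1)$ have AUROC $0.9$. They satisfy $G_b\ge b$ exactly when $b\le0.2$, so they certify an iterate with AUROC $0.8$, compared with $0.685$ in Table 2.

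## Conclusion

An online ranking error $R$ certifies an iterate with test error $\psi^{-1}(R)$, up to sampling error, and nothing better in general. The hash tables that OMCSL already keeps give the optimal certificate for each run. Storing two random iterates removes the logarithmic loss. We have not optimized the sampling term, and Theorem 2 is proved only for constant step sizes.

## Appendix A: Proofs of Propositions 1 and 2

**Proof of Proposition 1.** We use the following inequality (Freedman 1975). If martingale differences are bounded by 1 in absolute value and their conditional variances sum to at most $V$, their sum exceeds $x$ in absolute value with probability at most $2\exp(-x^2/(2V+2x/3))$.

Fix a learner and a bin $j$, and let $u_t,\bar u,\hat u$ be the false negative rates of $S_t,\bar S,\hat S$. The indicator that example $t$ is a positive in a bin at most $j$ has conditional mean $\pi u_t(j)$ and conditional variance at most $\pi$. Let $n_j$ be the sum of these indicators divided by $\pi T$. Then

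$$\Pr\big(|n_j-\bar u(j)|>\epsilon/2\big)\le2e^{-\epsilon^2\pi T/12}=\delta/(2mK).$$

The same holds for negatives, since $1-\pi\ge\pi$. Take a union bound over classes, bins and learners. On the resulting event, $|n_m-1|\le\epsilon/2$ and $\hat u(j)=n_j/n_m$, so

$$|\hat u(j)-\bar u(j)|\le\hat u(j)\,|1-n_m|+|n_j-\bar u(j)|\le\epsilon .$$

The argument for $v$ is identical.

For fixed $x$, the quantity $\mathbb E\,\ell(x,Y)$ is the mean of two values of $v$, and $\mathbb E\,\ell(X,x)$ is the mean of two values of $u$. Replacing the two distributions one at a time therefore changes $R$ by at most $2\epsilon$. ∎

**Proof of Proposition 2.** Positive semidefiniteness follows from

$$e^{-|z-z'|}=2\int e^{r-z}\,\mathbb I(r\le z)\;e^{r-z'}\,\mathbb I(r\le z')\,dr .$$

The minimum defining $C_S(z)$ is attained at a hull vertex. The vertex after $k$ edges has cost $\sum_{i\le k}e^{-z}p_i+\sum_{i>k}e^zq_i$. Since $p_i/q_i$ increases, some $k$ picks the smaller term for every $i$. Hence

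$$C_S(z)=\sum_i\min(e^{-z}p_i,e^zq_i)=\sum_{i:\,p_iq_i>0}\sqrt{p_iq_i}\,e^{-|z-z_i|}.$$

Likewise, $\sqrt{p_iq_ip_jq_j}\,e^{-|z_i-z_j|}=\min(p_iq_j,p_jq_i)$, and this minimum is zero if either edge is horizontal or vertical. So

$$H(S)=\sum_ip_iq_i+2\sum_{i<j}p_iq_j .$$

This is twice the area below the hull, and is therefore at most $2R(S)$. Finally, $f$ ranks a pair correctly whenever the positive lies in a later block than the negative. Thus $R(f)\le\sum_{i\le j}p_iq_j\le H(S)$. ∎

## Appendix B: Proofs of Proposition 3 and Theorem 1

Let $a=\frac12\ln(1/b)$, and let $\mu_b$ be one half of the sum of $\delta_{-a}$, $\delta_a$ and Lebesgue measure on $[-a,a]$. Direct integration gives

$$\langle\delta_z,\mu_b\rangle=\min(1,e^{a-|z|}),\qquad\langle\mu_b,\mu_b\rangle=1+a,\qquad\int(e^z+e^{-z})\,d\mu_b=\frac2{\sqrt b}.\tag{4}$$

Since $\sqrt{p_iq_i}\,e^{-|z_i|}=\min(p_i,q_i)$ and $e^a=1/\sqrt b$, definition (1) becomes

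$$G_b(S)=\sqrt b\,\langle\mu_b,\nu_S\rangle=\sqrt b\int C_S\,d\mu_b.\tag{5}$$

**Proof of Proposition 3.** *Part 1.* Split the edges into $A=\{i:p_i<bq_i\}$, $B=\{i:q_i<bp_i\}$ and the remaining set $M$. Write $p(\cdot)$ and $q(\cdot)$ for sums over a set of edges, and put

$$x=p(A),\qquad y=q(B),\qquad w=\sum_{i\in M}\sqrt{b\,p_iq_i}.$$

Then $G_b(S)=x+y+w$. On $M$, both $p_i$ and $q_i$ are at most $\sqrt{p_iq_i/b}$, so $p(M),q(M)\le w/b$.

We bound $H(S)=\sum_{i,j}\min(p_iq_j,p_jq_i)$ according to the sets containing $i$ and $j$. On $M\times M$ we use the geometric mean of the two products, and elsewhere we use one of them:

$$\begin{aligned}
H(S)&\le x\,q(A)+2x\,q(M)+2xy+\frac{w^2}b+2y\,p(M)+y\,p(B)\\
&=x\,(1+q(M))+y\,(1+p(M))+\frac{w^2}b\\
&\le x+y+w\,\frac{G_b(S)}b .
\end{aligned}$$

If $G_b(S)<b$, the last line is at most $G_b(S)$, and so $H(S)<b$.

*Part 2.* At each threshold, the rates of the pool are the averages of the individual rates. Hence $C_{\bar S}\ge\frac1T\sum_tC_{S_t}$. Integrate this and use (5).

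*Part 3.* By (4), (5), the Cauchy–Schwarz inequality and Proposition 2,

$$G_b(S)^2\le b\,(1+a)\,H(S)\le b\,(2+\ln(1/b))\,R(S)=b^2R(S)/\psi(b).\qquad∎$$

**Proof of Theorem 1.** If $R(f_t)\ge b$, then $H(S_t)\ge b$ by Proposition 2. Parts 1 and 2 of Proposition 3 therefore give $G_b(\bar S)\ge\alpha(b)\,b$. Part 3 then gives

$$\alpha(b)^2\psi(b)\le R(\bar S)\le\hat R+2\epsilon .$$

By Proposition 1, $C_{\bar S}(z)\le C_{\hat S}(z)+\epsilon(e^z+e^{-z})$. Equations (4) and (5) turn this into $G_b(\bar S)\le G_b(\hat S)+2\epsilon$, which proves the first bound in (2).

For the last claim, take $b=\min_tR(f_t)$ if this is positive. Then $\alpha(b)=1$, and $\psi$ is an increasing bijection from $(0,1]$ to $(0,1/2]$. ∎

## Appendix C: Proofs of Propositions 4 and 5

Any $T$ score pairs can be realized by linear classifiers under a single data distribution. Given the label, draw the coordinates of $\mathbf x\in\mathbb R^T$ independently from the prescribed distributions, and let $f_t$ read coordinate $t$.

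**Proof of Proposition 4.** In each bin, fix a score for the positives and a larger score for the negatives.

By (B), the two conditional distributions in a block with $p_iq_i>0$ have a coupling $(\omega_{jk})$ supported on pairs of bins $j\le k$. Split the block into pieces, where piece $(j,k)$ has positive mass $p=\omega_{jk}p_i$ in bin $j$ and negative mass $q=\omega_{jk}q_i$ in bin $k$. There are at most $m^2$ nonempty pieces. By homogeneity, their values $g=\min\{\sqrt{bpq},p,q\}$ sum to $G_b(S)$.

For each piece, set

$$(u,v)=\begin{cases}(b,1)&\text{if }p<bq,\\(1,b)&\text{if }q<bp,\\\big(\sqrt{bp/q},\sqrt{bq/p}\big)&\text{otherwise.}\end{cases}$$

In all three cases, $u,v\le1$, $uv=b$, $ug/b\le p$ and $vg/b\le q$.

Assign $\lfloor Tg/b\rfloor$ rounds to each piece, stopping if all $T$ rounds are used. Give each assigned round positive mass $u$ in bin $j$ and negative mass $v$ in bin $k$. Summed over the rounds, these masses are dominated by $TP$ and $TQ$. Distribute the remainder of $TP$ and $TQ$ so that every round has total mass 1 in each class.

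The pool is now exactly $S$. Every assigned round has error at least $uv=b$, and there are at least $\min\{T,\;TG_b(S)/b-m^2\}$ such rounds. ∎

**Proof of Proposition 5.** *Cross terms.* Write $\nu_t=\nu_{S_t}$, and let $X_t\sim P_t$ and $Y_t\sim Q_t$. We first show that

$$R(P_s,Q_t)+R(P_t,Q_s)\ge\langle\nu_s,\nu_t\rangle.\tag{6}$$

Let $\tilde u(x)=\mathbb E\,\ell(X_t,x)$ and $\tilde v(x)=\mathbb E\,\ell(x,Y_t)$. The left side of (6) equals $\mathbb E\,\tilde v(X_s)+\mathbb E\,\tilde u(Y_s)$. The point $(\tilde u(x),\tilde v(x))$ is the midpoint of two threshold points of $S_t$, so $e^{-z}\tilde u(x)+e^z\tilde v(x)\ge C_{S_t}(z)$.

Consider a block $i$ of $S_s$ with $p_iq_i>0$. Since $\tilde v$ is nonincreasing, (B) shows that this block contributes at least

$$\mathbb E\big[p_i\tilde v(Y_s)+q_i\tilde u(Y_s)\,\big|\,Y_s\in\text{block }i\big]\ge\sqrt{p_iq_i}\;C_{S_t}\big(\tfrac12\ln(p_i/q_i)\big).$$

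Summing over the blocks proves (6). Consequently,

$$T^2R(\bar S)\ge\sum_tb_t+\sum_{s<t}\langle\nu_s,\nu_t\rangle.\tag{7}$$

*Reduction to point masses.* We replace the measures $\nu_t$ one at a time without increasing the right side of (7). If $b_t=0$, replace $\nu_t$ by zero. Otherwise, let $\nu'$ be the sum of the other current measures, let $W(z)=\langle\delta_z,\nu'\rangle$, and let $z_t$ minimize $W$ on the interval $|z|\le\frac12\ln(1/b_t)$.

The triangle inequality gives $W(z)\ge e^{-|z-z'|}W(z')$. Taking $z'$ to be the point of the interval nearest to $z$, and using (4), we obtain $W(z)\ge W(z_t)\langle\delta_z,\mu_{b_t}\rangle$ for all $z$. Since $H(S_t)\ge b_t$, equation (5) and Proposition 3 give

$$\langle\nu_t,\nu'\rangle\ge W(z_t)\,\frac{G_{b_t}(S_t)}{\sqrt{b_t}}\ge\sqrt{b_t}\,W(z_t).$$

We may therefore replace $\nu_t$ by $\sqrt{b_t}\,\delta_{z_t}$. After all replacements, (7) yields $R(\bar S)\ge E(\mathbf b)$.

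*Attainment.* Take feasible $z_t$, relabeled so that $z_1\le\dots\le z_T$, with $z_t$ arbitrary when $b_t=0$. Put $u_t=\sqrt{b_t}\,e^{z_t}$ and $v_t=\sqrt{b_t}\,e^{-z_t}$, which lie in $[0,1]$. Define

$$P_t=u_t\delta_{2t}+(1-u_t)\delta_{2T+2},\qquad Q_t=v_t\delta_{2t+1}+(1-v_t)\delta_1.\tag{8}$$

Then $R(P_s,Q_t)=u_sv_t\,\mathbb I(s\le t)$. Hence $R(S_t)=b_t$, and minimizing $z_t$ give $R(\bar S)=E(\mathbf b)$. Negating all scores replaces every error by its complement, which gives the maximum.

*Equal errors.* Let $\nu$ be the empirical distribution of the points $z_t\in[-a,a]$. The objective equals $\frac b2(\langle\nu,\nu\rangle+1/T)$. By (4) and the Cauchy–Schwarz inequality,

$$1=\langle\nu,\mu_b\rangle^2\le(1+a)\langle\nu,\nu\rangle .$$

Since $b/(2+2a)=\psi(b)$, this proves the lower bound. For the limit, take the $z_t$ to be equally spaced quantiles of $\mu_b/(1+a)$. Then $\nu$ converges weakly to this measure, so $\langle\nu,\nu\rangle\to1/(1+a)$. ∎

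**Calibrated classifiers.** If $f_t$ has a concave ROC curve, its curve in the $(u,v)$ plane is convex and passes through the hull vertices of $S_t$. It thus lies on or below that hull, and $R(f_t)\le H(S_t)/2$. The proof of Theorem 1 then applies with $2b$ in place of $b$.

For sharpness, use (8) with $u_tv_t=2b$ and merge the scores $2t$ and $2t+1$. Replace each score by its posterior probability of being positive. The three scores become $0$, $1$ and a strictly increasing function of $z_t$. Each classifier has error $b$. With the quantile choice for $\mu_{2b}$, the pool has error $b\langle\nu,\nu\rangle\to\psi(2b)$.

## Appendix D: Proof of Theorem 2

We prescribe a path of classifiers and make gradient descent follow it.

*The path.* Let $\kappa=\gamma/5$. By (8), there are $k$ score pairs with error $b$ whose pool has error at most $\psi(b)+\kappa$. Realize them as functions $g_1,\dots,g_k$ on the disjoint union of two finite probability spaces $\Omega_+$ and $\Omega_-$, one for each class. These functions take even values on $\Omega_+$ and odd values on $\Omega_-$. Let $r$ equal $-1$ on $\Omega_+$ and $1$ on $\Omega_-$.

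Define a continuous piecewise linear path of functions $\phi_\tau$, $\tau\in[0,1]$, as follows. It starts at $\phi_0=0$, moves linearly to $g_1$, and equals $g_i$ on $J_i=[(i-1+\kappa)/k,\;i/k]$. Between $J_i$ and $J_{i+1}$, it moves linearly from $g_i$ to $r$ and then to $g_{i+1}$. For $\tau\ge\kappa/k$, the function $\phi_\tau$ is a convex combination of $r$ and some $g_i$. It therefore misorders, by a margin of at least 1, a set of pairs of probability at least $b$.

Let $0<\tau_1<\dots<\tau_d=1$ be the knots of the path. The ramps $\min(\tau/\tau_l,1)$ span the continuous piecewise linear functions that have these knots and vanish at 0. Hence there are functions $h_l$ with

$$\phi_\tau=\sum_{l=1}^d\min(\tau/\tau_l,1)\,h_l .$$

*The distribution.* Put

$$\lambda_l=\sqrt{d/(c_+\kappa\pi\tau_l)},\qquad\Lambda=\max_l\lambda_l^2\|h_l\|_\infty,$$

and fix $\zeta>0$ with $2\zeta\Lambda\sum_l\|h_l\|_\infty\le1/8$. With probability $\kappa$, a positive example is a *control* $\lambda_l\mathbf e_l$, where $\mathbf e_l$ is a uniformly chosen basis vector of $\mathbb R^d$. Every other example is *ordinary*. It has features $\mathbf x(\omega)=\zeta(\lambda_lh_l(\omega))_{l\le d}$, with $\omega$ drawn from the space of its class.

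*The dynamics.* Let $Z_{t,l}=\lambda_lw_{t,l}$, so that $f_t(\mathbf x(\omega))=\zeta\sum_lZ_{t,l}h_l(\omega)$. Ordinary examples change $Z_{t,l}$ by at most $\zeta\Lambda$ in total. A control of type $l$ adds $\Delta_l=c_+\lambda_l^2/T$ to $Z_{t,l}$ if $Z_{t,l}<1$, and has no other effect.

Let $U_{t,l}$ be $\Delta_l$ times the number of such controls before round $t$, and let $A_{t,l}\le U_{t,l}$ be the amount that they actually added. An addition occurs only when $A_{t,l}<1+\zeta\Lambda$, and it is skipped only when $A_{t,l}\ge1-\zeta\Lambda$. Therefore

$$\min(U_{t,l},\,1-\zeta\Lambda)\le A_{t,l}\le\min(U_{t,l},\,1+\zeta\Lambda+\Delta_l),$$

and so $|Z_{t,l}-\min(U_{t,l},1)|\le2\zeta\Lambda+\Delta_l$.

The variable $U_{t,l}$ has mean $(t-1)/(T\tau_l)$ and variance $O(1/T)$. By Kolmogorov's maximal inequality, $\max_t|U_{t,l}-t/(T\tau_l)|\to0$ in probability. Thus, with probability tending to 1,

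$$\big|f_t(\mathbf x(\omega))/\zeta-\phi_{t/T}(\omega)\big|\le1/4\quad\text{for all }t\text{ and }\omega.\tag{9}$$

*The errors.* A positive is ordinary with probability $1-\kappa$. So (9) gives $R(f_t)\ge(1-\kappa)b\ge b-\gamma$ for all $t\ge\gamma T$.

Under (9), the ordinary scores lie in a fixed bounded interval. Choose $m_0$ so that, for $m\ge m_0$, any two scores in this interval at distance at least $\zeta/2$ fall in different bins. If $s/T\in J_i$ and $t/T\in J_j$, then the bins of $f_s(\mathbf x(\omega_+))$ and $f_t(\mathbf x(\omega_-))$ compare exactly as $g_i(\omega_+)$ and $g_j(\omega_-)$ do.

Each $J_i$ accounts for a fraction $(1-\kappa)/k+o(1)$ of the rounds. The remaining rounds add at most $2\kappa+o(1)$ to the pooled error, and the controls add at most $\kappa$. Hence $R(\bar S)\le\psi(b)+4\kappa+o(1)$. Proposition 1 with $\delta=1/T$ completes the proof. ∎

## Appendix E: Proof of Proposition 6

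*Part 1.* Since $\sum_j\min(p_iq_j,p_jq_i)\le\min(p_i,q_i)$, we have $H(S)\le G_1(S)$. Propositions 2 and 3, with $\psi(1)=1/2$, give

$$\mathbb E\,R(f_s)\le G_1(\bar S)\le\sqrt{2\bar R}.$$

For attainment, use (8) with a fraction $\alpha$ of the $b_t$ equal to 1 and the rest zero. The mean error is $\alpha$, and $\bar R\to\alpha^2/2$.

*Part 2.* Let $h=(f_s+f_t)/2$. The difference $h(\mathbf x^+)-h(\mathbf x^-)$ is the mean of $f_s(\mathbf x^+)-f_t(\mathbf x^-)$ and $f_t(\mathbf x^+)-f_s(\mathbf x^-)$, so it is at least the smaller of the two. Since $\ell(x,x')$ is a nonnegative, nonincreasing function of $x-x'$,

$$\ell\big(h(\mathbf x^+),h(\mathbf x^-)\big)\le\ell\big(f_s(\mathbf x^+),f_t(\mathbf x^-)\big)+\ell\big(f_t(\mathbf x^+),f_s(\mathbf x^-)\big).$$

Each term on the right has expectation $\bar R$. This argument does not require finitely many values. The bound for raw scores in the remark follows because the loss of two scores is at most twice the loss of their bin indices.

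*Part 3.* Use (8) with $b_t=b>0$ and $z_t=0$. Realize it on four points, two in each class, that all $T$ classifiers order in the same way. Any rule that preserves unanimous comparisons has error $b$, while $\bar R=b(T+1)/(2T)$.

*Part 4.* Take one point in each class. Let $T-1$ classifiers output the label $y$, and let the last output $-Ty$. Their average is $-y/T$, which has error 1. A pooled pair is misordered only if one of its scores comes from the last classifier, so $\bar R\le2/T$. ∎
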